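# How Weak an Instability Can Annealing Detect? Two Sharp Drift Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Mandjes, Patch and Walton proposed a simulated annealing search to decide whether a family of Markov chains is unstable on a parameter set of positive measure. They assume a Lyapunov function $f$ with bounded increments whose drift is bounded away from zero. We keep the bounded increments, let the drift vanish like $f^{-\alpha}$, and allow any test based on the infinite output of their global search.

With their run lengths, which are proportional to $f$, an almost surely correct test exists if and only if $\alpha\le 1/2$. If the unstable set contains an open set, such a test exists if and only if $\alpha\le 3/4$. For run lengths of order $f^\beta$ with $1\le\beta<2$, the thresholds are $\beta/2$ and $(2+\beta)/4$.

Above the first threshold, no test beats a coin toss in the worst case, even when 99% of the parameters of each unstable family are transient. Above the second, neither the global nor the local search can separate one fixed positive recurrent queue from one fixed transient queue. Plain simulation of excursions succeeds for every $\alpha<1$, so these limits are caused by the annealing.

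## 1. Introduction

The stability region of a queueing system often has no usable description, and for constrained random walks stability is undecidable [3]. Simulation is therefore an attractive diagnostic. Wieland, Pasupathy and Schmeiser [15] used it to check the stability of a given network. Leahu, Mandjes and Oprescu [9] used it to approximate stability regions with a monotonicity property.

Mandjes, Patch and Walton [11] dispensed with assumptions on the shape of the region. Their algorithm repeatedly draws a parameter, simulates the chain from the current state, and accepts the end state by a Metropolis rule that favors large values of $f$. They diagnose instability from the growth of $f$ along the accepted states. Their guarantees require the drift of $f$ to be bounded away from zero.

Stability itself requires much less. By Lamperti's criteria [7, 8], a drift of order $f^{-\alpha}$ decides between positive recurrence and transience for every $\alpha<1$; see also [12]. It is natural to expect that the annealing output still reveals the answer in this range, provided one replaces the growth rate by a finer statistic.

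The objective of this paper is to determine exactly when it does. For the global search of [11], the following table shows whether an almost surely correct test exists.

| Drift exponent | Unstable set of positive measure | Unstable set containing an open set |
|---|---|---|
| $0\le\alpha\le 1/2$ | yes | yes |
| $1/2<\alpha\le 3/4$ | no | yes |
| $\alpha>3/4$ | no | no |

To our knowledge, earlier work on this search covers only $\alpha=0$ and contains no lower bound.

We now explain the two exponents informally. At level $f=w$, a run of length $\tau\approx w^\beta$ has signal $\tau w^{-\alpha}$ and noise $\sqrt\tau$. It thus carries information of order $w^{\beta-2\alpha}$.

When $\alpha>\beta/2$, a single run is nearly uninformative, and the global search never uses a parameter twice. We exploit this by constructing a Cantor-type set of transient parameters whose gaps cancel its signal at every scale.

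If the unstable set contains an open set, information from different runs can be pooled. However, the Metropolis rule keeps upward fluctuations and discards downward ones, so the level rises by about $\sqrt\tau$ per step even without drift. The total information is then of order
$$\int^\infty w^{\beta-2\alpha}\,w^{-\beta/2}\,dw ,$$
which is finite exactly when $\alpha>(2+\beta)/4$. The search leaves each level too quickly to measure the drift there.

Several of our tools are classical. Deducing non-singularity from finite total information goes back to Kakutani [6]. Lower bounds from priors with matching moments appear in Lepski, Nemirovski and Spokoiny [10] and in Cai and Low [1]. Almost sure testing of composite hypotheses from independent samples is studied by Dembo and Peres [2].

Lower bounds for finding a biased coin in a population [5], and for sequential tests on an ergodic chain [14], concern the number of samples needed. In our problem infinitely many samples can be insufficient. The resulting conditions on the run length play a role similar to Hajek's condition on cooling schedules [4].

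Section 2 sets out the framework, and Section 3 states the algorithms and main results. Section 4 contains the proofs. Section 5 gives a related example with constant transition rates, and Section 6 concludes.

## 2. Framework

Let $\mathcal L\subset\mathbb R^I$ be closed, with finite positive Lebesgue measure, and let $\pi$ be the uniform distribution on $\mathcal L$. A *family* is a collection $(X^{(\lambda)}:\lambda\in\mathcal L)$ of irreducible Markov chains on a countably infinite set $\mathcal X$, with transition probabilities measurable in $\lambda$.

Each family comes with a function $f:\mathcal X\to[0,\infty)$ that has finite sublevel sets. We assume that, for some $\phi<\infty$,
$$|f(X^{(\lambda)}_{t+1})-f(X^{(\lambda)}_t)|\le\phi\qquad\text{for all }\lambda\text{ and }t .$$

**Definition 2.1.** Let $\alpha\ge0$. The family is *$\alpha$-stable* if there are $\delta>0$, $\sigma\in\mathbb N$ and $\kappa\ge1$ such that
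$$\mathbb E_x\big[f(X^{(\lambda)}_\sigma)-f(x)\big]\le-\delta f(x)^{-\alpha}\qquad\text{whenever }f(x)\ge\kappa,\ \lambda\in\mathcal L .$$
It is *$\alpha$-unstable on* a set $\bar{\mathcal L}\subset\mathcal L$ of positive measure if there are such constants with
$$\mathbb E_x\big[f(X^{(\lambda)}_\sigma)-f(x)\big]\ge\delta f(x)^{-\alpha}\qquad\text{whenever }f(x)\ge\kappa,\ \lambda\in\bar{\mathcal L}.$$
In the latter case no drift condition is imposed outside $\bar{\mathcal L}$.

The $f$-stable and $f$-unstable families of [11] satisfy these conditions with $\alpha=0$. Both classes grow with $\alpha$. For $\alpha<1$, the first inequality implies positive recurrence and the second implies transience. This follows from the usual Lyapunov criteria, applied to $f^2$ and $1/(1+f)$ respectively [12].

Our lower bounds use *birth–death families*. Here $\mathcal X=\mathbb Z_+$ and $f(x)=x$. From $x$, the chain draws the sign $+1$ with probability $(1+\theta_\lambda(x))/2$ and the sign $-1$ otherwise. It then moves by that sign, except that a downward move at $0$ is suppressed. We always take $|\theta_\lambda(x)|\le1/2$. The drift at $x\ge1$ is $\theta_\lambda(x)$.

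## 3. Algorithms and main results

### 3.1 Algorithms

Fix $c,d,\eta>0$ and $1\le\beta<2$, and define the run length
$$\tau(w)=\lceil c\,w^\beta+d\rceil .$$
Up to rounding, $\beta=1$ is the choice made in [11]. We write $w_k=f(Y_k)$ and $\tau_k=\tau(w_k)$.

**Algorithm 3.1 (global search of [11]).** Choose $Y_0\in\mathcal X$. For $k=0,1,\dots$:

1. Draw $\gamma_k$ from $\pi$.
2. Run $X^{(\gamma_k)}$ from $Y_k$ for $\tau_k$ steps. Call the end state $Y_k'$, and put $\Delta_k=f(Y_k')-w_k$.
3. Set $Y_{k+1}=Y_k'$ with probability $\exp(\eta\min\{\Delta_k,0\})$. Otherwise set $Y_{k+1}=Y_k$.

The *local search* of [11] also keeps a current parameter and draws the proposal from a neighborhood of it. It makes two independent runs of length $\tau_k$ from $Y_k$. The run with the current parameter ends at $y$, and the run with the proposal ends at $y'$. With probability $\exp(\eta\min\{f(y')-f(y),0\})$ it adopts $y'$ and the proposal. Otherwise it moves to $y$ and keeps its parameter.

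The *record* of the global search is the infinite sequence $(\gamma_k,w_k,\Delta_k)_{k\ge0}$. The *full record* of either search consists of all proposals, simulated paths and acceptance decisions. A *test* is a measurable set of records, on which instability is declared. Our positive results use only the record, while our lower bounds allow the full record.

### 3.2 Main results

Put
$$\alpha_1=\frac\beta2,\qquad \alpha_2=\frac{2+\beta}4,\qquad b=1-\frac\beta2 .$$
Note that $\alpha_1<\alpha_2<1$.

**Theorem 3.2.** There are tests $\mathcal A_1$ and $\mathcal A_2$, depending only on $\mathcal L$ and $\tau$, for which the following holds for the global search from every initial state.

(i) Let $\alpha\le\alpha_1$. Then $\mathbb P(\mathcal A_1)=0$ for every $\alpha$-stable family, and $\mathbb P(\mathcal A_1)=1$ for every $\alpha$-unstable family.

(ii) Let $\alpha\le\alpha_2$. Then $\mathbb P(\mathcal A_2)=0$ for every $\alpha$-stable family. Moreover, $\mathbb P(\mathcal A_2)=1$ for every family that is $\alpha$-unstable on a nonempty open subset of $\mathbb R^I$.

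The tests need no knowledge of $\delta$, $\sigma$, $\kappa$ or $\phi$. The next two theorems show that neither exponent can be increased.

**Theorem 3.3.** Let $\alpha_1<\alpha<1$, $\mathcal L=[0,1]$ and $0<\varepsilon<1/2$. Fix an initial state in $\mathbb Z_+$ and any test based on the full record of the global search. Then the test errs with probability at least $1/2-\varepsilon$ on some birth–death family of one of the following kinds:

(a) the family is $\alpha$-stable;

(b) the family is $\alpha$-unstable on a set of measure at least $1-\varepsilon$, and all its other parameters are positive recurrent.

**Theorem 3.4.** Let $\alpha_2<\alpha<1$, and consider the two birth–death families
$$\theta^\pm_\lambda(x)=\pm\tfrac12(1+x)^{-\alpha},$$
which do not depend on $\lambda$. For either search, let $\mathbb P^\pm_n$ be the laws of the full record when $Y_0=n$. There is a constant $C$ such that
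$$d_{\rm TV}(\mathbb P_n^+,\mathbb P_n^-)\le C\,n^{-(\alpha-\alpha_2)}\qquad(n\ge1).$$
Furthermore, $\mathbb P_n^+$ and $\mathbb P_n^-$ are not mutually singular for any $n\ge0$.

The family $\theta^-$ is $\alpha$-stable, and $\theta^+$ is $\alpha$-unstable on all of $\mathcal L$. Since the classes in Definition 2.1 grow with $\alpha$, the three theorems with $\beta=1$ give the table in the introduction. They also show that no $\beta<2$ covers all $\alpha<1$.

**Remark 3.5.** The obstruction lies in the search. Fix a state $o$, draw a parameter from $\pi$, run the chain from $o$ until it returns, and repeat. For every $\alpha<1$, the event that some excursion never ends has probability $0$ for $\alpha$-stable families and probability $1$ for $\alpha$-unstable families.

## 4. Proofs

Section 4.1 proves Theorem 3.2. Section 4.2 shows that the search climbs quickly when the drift is weak, and Sections 4.3 and 4.4 deduce the lower bounds. We write $C$ and $c_1$ for positive constants that may change from line to line, and $z_\pm=\max\{\pm z,0\}$.

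We will repeatedly use one property of the Metropolis rule. In the global search, the increment $D=w_{k+1}-w_k$ satisfies, conditionally on the past,
$$D_+=(\Delta_k)_+,\qquad \mathbb P(D_-\ge z)\le e^{-\eta z}\quad(z>0). \tag{1}$$

### 4.1 Proof of Theorem 3.2

We need two lemmas. The first compares a run with a martingale. The second shows that an unstable family drives the search to infinity.

**Lemma 4.1.** Let $\alpha_1\le\alpha\le\alpha_2$. Suppose that the family is $\alpha$-stable and $\lambda\in\mathcal L$, or that it is $\alpha$-unstable on $\bar{\mathcal L}$ and $\lambda\in\bar{\mathcal L}$. There are positive constants $C,w_*,\delta'$, independent of $\lambda$, with the following property.

Let $\Delta$ be the change in $f$ over a run of length $\tau=\tau(w)$ from a state of level $w\ge w_*$. Then there are functions $M$ and $R\ge0$ of the run such that
$$\mathbb EM=0,\qquad \mathbb EM^2\le C\tau,\qquad \mathbb ER^2\le C,$$
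and
$$\Delta\le M+R\quad\text{(stable case)},\qquad \Delta\ge\delta'\tau w^{-\alpha}+M-R\quad\text{(unstable case)} .$$

*Proof.* Put $q=\lfloor\tau/\sigma\rfloor$ and $F_i=f(X^{(\lambda)}_{i\sigma})$. Write the Doob decomposition as $F_i-w=M_i+A_i$, and let $M=M_q$. The martingale increments are bounded by $2\sigma\phi$, so $\mathbb EM^2\le C\tau$. By the Azuma–Hoeffding inequality, the event $E=\{\max_{i\le q}|M_i|\le w/8\}$ satisfies
$$\mathbb P(E^c)\le2\exp(-c_1w^{2-\beta}).$$

In the stable case we claim that $F_q-w\le M$ on $E$. If $F_i\ge\kappa$ for all $i<q$, this holds because $A_q\le0$. Otherwise, let $i<q$ be the last index with $F_i<\kappa$. Then $A_q\le A_{i+1}$, so $F_q\le\kappa+\sigma\phi+w/4$. For large $w$ this gives $F_q-w\le-w/2\le M$.

In the unstable case, induction shows that on $E$ we have $F_i\ge7w/8\ge\kappa$ and that $A_i$ is nondecreasing. If $F_i\le2w$ for all $i<q$, then $A_q\ge q\delta(2w)^{-\alpha}$. Otherwise $A_q\ge w/2$. Since $\tau w^{-\alpha}=o(w)$, in both cases $A_q\ge\delta'\tau w^{-\alpha}$ for large $w$, where $\delta'=\delta/(4\sigma)$.

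Finally, $|\Delta-(F_q-w)|\le\sigma\phi$, and all the quantities involved are $O(\tau)$. So we may take $R=\sigma\phi+C\tau\mathbf 1_{E^c}$. ∎

**Lemma 4.2.** If the family is $\alpha$-unstable with $\alpha_1\le\alpha\le\alpha_2$, then $w_k\to\infty$ almost surely.

*Proof.* Let $h(w)=1/(1+w)$. Consider a step from level $w$, and separate the cases $D\ge0$, $-w/2\le D<0$ and $D<-w/2$. By (1),
$$(1+w)^2\,\mathbb E[h(w+D)-h(w)]\le\frac2\eta+(1+w)^2e^{-\eta w/2}-\frac12\,\mathbb E\min\{\Delta_+,w\}. \tag{2}$$
Put $a=\delta'\tau w^{-\alpha}$, which is at most $w/2$ for large $w$. For a proposal in $\bar{\mathcal L}$, Lemma 4.1 gives
$$\min\{\Delta_+,w\}\ge a+M-R-(M-w/2)_+ .$$
As $(M-w/2)_+\le M^2/(2w)$, we obtain
$$\mathbb E\min\{\Delta_+,w\}\ge\pi(\bar{\mathcal L})\,(a-C-C\tau/w).$$
This tends to infinity because $\alpha<1\le\beta$. Thus (2) is negative for large $w$. By optional stopping, for all large $n_1<n_2$, the search started at level at least $n_2$ falls to level $n_1$ or below with probability at most $h(n_2)/h(n_1)$.

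It remains to show that $\sup_kw_k=\infty$. The process $Y$ is a Markov chain on $\mathcal X$. Suppose it had a nonempty finite closed set $S$. Every end state is accepted with positive probability. Hence, for almost every $\lambda$, each run of length $\tau(f(x))$ from $x\in S$ would end in $S$. By bounded increments, $f(X^{(\lambda)})$ would then stay bounded, contradicting irreducibility. So $Y$ leaves every finite set almost surely. ∎

*Proof of Theorem 3.2.* Let $\mathcal J$ be the countable collection of sets of positive measure obtained by intersecting $\mathcal L$ with a dyadic cube.

(i) It suffices to treat $\alpha=\alpha_1$. For $B\in\mathbb N$, let $\psi_B(z)=\max\{-B,\min\{z,B\}\}$. This function is nondecreasing and $1$-Lipschitz, and $|\psi_B(z)-z|\le z^2/B$. Define
$$S(B,J)=\liminf_{k\to\infty}\frac1{k\,\pi(J)}\sum_{i<k}\mathbf 1\{\gamma_i\in J\}\,\psi_B\big(\Delta_i/\sqrt{\tau_i}\big),$$
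$$\mathcal A_1=\{w_k\to\infty\}\cap\Big\{\limsup_{B\to\infty}\ \sup_{J\in\mathcal J}S(B,J)>0\Big\}.$$
By the strong law for bounded martingale differences, each summand may be replaced by its conditional expectation given the past.

For a stable family, Lemma 4.1 shows that, for every proposal,
$$\mathbb E\,\psi_B(\Delta/\sqrt\tau)\le C/B+C/\sqrt\tau .$$
Hence $S(B,J)\le C/B$ for all $B$ and $J$, almost surely on $\{w_k\to\infty\}$. Therefore $\mathbb P(\mathcal A_1)=0$.

For an unstable family, $w_k\to\infty$ by Lemma 4.2. Put $a_0=\delta'\sqrt c$. For proposals in $\bar{\mathcal L}$, Lemma 4.1 gives
$$\mathbb E\,\psi_B(\Delta/\sqrt\tau)\ge \mathbb E\,\psi_B(a_0+M/\sqrt\tau)-C/\sqrt\tau\ge a_0-C/B-C/\sqrt\tau .$$
For all other proposals the expectation is at least $-B$. By the Lebesgue density theorem, some $J\in\mathcal J$ satisfies $\pi(J\setminus\bar{\mathcal L})\le B^{-2}\pi(J)$. For this $J$ and large $B$,
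$$S(B,J)\ge(1-B^{-2})(a_0-C/B)-1/B .$$
The right-hand side tends to $a_0>0$, so $\mathbb P(\mathcal A_1)=1$.

(ii) It suffices to treat $\alpha=\alpha_2$. Put $v_i=(1+w_i)^{-\alpha}$ and
$$V_k=\sum_{i<k}\tau_iv_i^2,\qquad Z_k(J)=\sum_{i<k}\mathbf 1\{\gamma_i\in J\}\,v_i\Delta_i ,$$
$$\mathcal A_2=\{w_k\to\infty\}\cap\Big(\{V_\infty<\infty\}\cup\bigcup_{J\in\mathcal J}\Big\{\liminf_{k\to\infty} Z_k(J)/V_k>0\Big\}\Big).$$

We use the following form of the martingale strong law [16, Sections 12.13–12.14]. A martingale whose increments have conditional variances at most $C\tau_iv_i^2$ is $o(V_k)$ almost surely on $\{V_\infty=\infty\}$.

Suppose that Lemma 4.1 applies to every $\lambda\in J$, and write $M^{(i)},R^{(i)}$ for its variables in step $i$. On $\{w_k\to\infty,\ V_\infty=\infty\}$ we may omit the finitely many steps with $w_i<w_*$. Then
$$\sum_{i<k}\mathbf 1\{\gamma_i\in J\}\,v_iM^{(i)}=o(V_k),\qquad \sum_{i<k}\mathbf 1\{\gamma_i\in J\}\,v_iR^{(i)}=o(V_k), \tag{3}$$
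$$\sum_{i<k}\mathbf 1\{\gamma_i\in J\}\,\tau_iv_i^2=(\pi(J)+o(1))\,V_k . \tag{4}$$
For the second sum in (3), note that its compensator is at most $C\sum_{i<k}v_i$. This is $o(V_k)$ because $\tau_iv_i\to\infty$. For (4), note that $\tau_iv_i^2$ is bounded.

For an unstable family, choose $J\in\mathcal J$ inside the open unstable set. By Lemma 4.2, $w_k\to\infty$. Either $V_\infty<\infty$, or (3) and (4) give $\liminf_k Z_k(J)/V_k\ge\delta'\pi(J)$. Hence $\mathbb P(\mathcal A_2)=1$.

For a stable family, (3) gives $\limsup_kZ_k(J)/V_k\le0$ for every $J$ on $\{w_k\to\infty,\ V_\infty=\infty\}$. It remains to exclude the event $\{w_k\to\infty,\ V_\infty<\infty\}$. For $w_i\ge w_*$, Lemma 4.1 gives
$$\mathbb E\Big[\frac{(\Delta_i)_+}{1+w_i}\,\Big|\,\text{past}\Big]\le Cw_i^{\beta/2-1}\le C\tau_iv_i^2 ,$$
since $\beta-2\alpha_2=\beta/2-1$. A series of nonnegative terms converges almost surely on the event that the series of their conditional means converges. So on the event in question, $\sum_i(\Delta_i)_+/(1+w_i)<\infty$. This sum bounds $\log(1+w_k)-\log(1+w_0)$ for all $k$, which contradicts $w_k\to\infty$. ∎

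### 4.2 The search escapes when the drift is weak

Fix $\alpha'>\alpha_1$. Call a birth–death family *$\alpha'$-weak* if $|\theta_\lambda(x)|\le x^{-\alpha'}$ for all $\lambda$ and all $x\ge1$. Constants in this subsection are uniform over such families.

The *driftless chain*, with $\theta\equiv0$, is the image of a simple random walk on $\mathbb Z$ under the $1$-Lipschitz map $y\mapsto\max\{y,-1-y\}$. It therefore satisfies
$$\mathbb P\Big(\max_{t\le\tau}|X_t-X_0|\ge z\Big)\le2e^{-z^2/(2\tau)} . \tag{5}$$

**Lemma 4.3.** Let $Q_w$ be the law of a driftless run of length $\tau(w)$ from $w\ge1$. Let $P_w$ be the law of such a run for any parameter of an $\alpha'$-weak family. Then
$$\mathrm{KL}(Q_w\,\|\,P_w)\le Cw^{\beta-2\alpha'} .$$

*Proof.* A transition from $x$ contributes $-\frac12\log(1-\theta(x)^2)\le\theta(x)^2$. By the chain rule and (5), the divergence is at most
$$\tau\big((w/2)^{-2\alpha'}+2e^{-w^2/(8\tau)}\big).\qquad∎$$

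**Lemma 4.4.** Consider the global search on an $\alpha'$-weak family, or the local search on the driftless chain.

(a) There are $s,c_0>0$ such that, for all large initial states $n$,
$$\mathbb P\big(w_k^b\ge \tfrac12n^b+c_0k\ \text{ for all }k\big)\ge1-e^{-sn^b/2}.$$

(b) For every initial state and every $\varepsilon>0$, there is $k_0$ such that $\mathbb P(w_k\ge k\text{ for all }k\ge k_0)\ge1-\varepsilon$.

*Proof.* Consider a step from level $w$, and put $U=(w+D)^b-w^b$. Let $w\to\infty$, allowing the family to vary with $w$. By Lemma 4.3, Pinsker's inequality and the central limit theorem, the increment of a run divided by $\sqrt\tau$ converges in law to a standard normal variable $N$.

In the global search, (1) now gives $D/\sqrt\tau\Rightarrow N_+$. In the local search, the selected end state falls short of the higher one by $z$ or more with probability at most $e^{-\eta z}$. So there $D/\sqrt\tau\Rightarrow\max\{N,N'\}$, where $N'$ is an independent copy of $N$.

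Since $w^{b-1}\sqrt\tau\to\sqrt c$, the variable $U$ converges in law to $b\sqrt c$ times the respective limit. In both cases this limit has positive mean and finite exponential moments.

By concavity, $U\ge-w^{b-1}D_-$. Hence $\mathbb Ee^{-2U}$ stays bounded, by (1) for the global search and by (5) for the local search. Uniform integrability now provides $s\in(0,1]$, $c_0>0$ and $n_0$ such that
$$\mathbb Ee^{-sU}\le e^{-sc_0}\qquad\text{for all }w\ge n_0 .$$

Let $\rho$ be the first $k$ with $w_k^b<n^b/2+c_0k$. For large $n$ we have $w_k\ge n_0$ before time $\rho$. Thus $\exp(-s(w_k^b-c_0k))$, stopped at $\rho$, is a supermartingale. Optional stopping gives (a).

For (b), choose $n$ so large that the failure probability in (a) is at most $\varepsilon/2$. From any level below $n$, the probability that all signs in the next step are $+1$ is bounded below, and such a step raises the level. So for some $k_1$, level $n$ or higher is reached by step $k_1$ with probability at least $1-\varepsilon/2$. By (a), with probability at least $1-\varepsilon$ we then have $w_k\ge(c_0(k-k_1))^{1/b}$ for all $k\ge k_1$. Since $1/b\ge2$, this proves (b). ∎

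### 4.3 Proof of Theorem 3.3

We construct two random families, one stable and one mostly transient, whose full records have nearly the same law. Lemma 4.5 shows that a single run depends very little on high moments of a random drift. We then match the low moments on a nested sequence of partitions of $[0,1]$.

**Lemma 4.5.** Consider $\tau$ steps of a birth–death chain from a fixed state. Suppose that the drift equals $t_1,t_2,t_3$ on three fixed disjoint sets and is zero elsewhere, and that $\tau\zeta^2\le1/4$.

Let two distributions of $t=(t_1,t_2,t_3)$ on $[-\zeta,\zeta]^3$ have the same mixed moments of total degree at most $K$. Then the resulting laws of the path are within total variation distance $2(\tau\zeta^2)^{(K+1)/2}$.

*Proof.* Let $\xi_1,\dots,\xi_\tau$ be the signs. For fixed $t$, their density with respect to independent fair signs is
$$\prod_{u=1}^\tau\big(1+\xi_u\theta(X_{u-1})\big)=\sum_{r=0}^\tau G_r(\tau).$$
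Here $G_0\equiv1$ and, for $r\ge1$,
$$G_r(m)=\sum_{u\le m}\xi_u\,\theta(X_{u-1})\,G_{r-1}(u-1).$$
The position $X_{u-1}$ is a function of the earlier signs alone. So for fixed signs, $G_r(\tau)$ is a homogeneous polynomial of degree $r$ in $t$.

Under fair signs, $G_r(\cdot)$ is a martingale. Orthogonality of its increments and induction on $r$ give
$$\mathbb E\,G_r(m)^2\le\binom mr\zeta^{2r},\qquad\text{so}\qquad \mathbb E|G_r(\tau)|\le(\tau\zeta^2)^{r/2}.$$
After averaging over $t$, the terms with $r\le K$ agree for the two distributions. The total variation distance is therefore at most $\sum_{r>K}(\tau\zeta^2)^{r/2}$, which gives the bound. ∎

*Proof of Theorem 3.3.* Choose $\alpha'\in(\alpha_1,\alpha)$ and an integer $K$ with
$$(K+1)(\alpha'-\alpha_1)\ge2 .$$
An integer $j_0$ will be taken large. The constants below do not depend on it.

**Step 1: matching moments.** For $j\ge j_0$, put $\vartheta_j=2^{-\alpha j}$ and $\Theta_j=j^3\vartheta_j$. Let $\ell_1,\dots,\ell_{K+1}$ be the Lagrange basis polynomials for the nodes $-1,\dots,-(K+1)$, and put
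$$a_{ij}=\ell_i(j^{-3})-\ell_i(-j^{-3}).$$
Then $|a_{ij}|\le Cj^{-3}$ and $\sum_ia_{ij}=0$. Every polynomial $p$ of degree at most $K$ satisfies
$$p(\vartheta_j)-p(-\vartheta_j)=\sum_{i=1}^{K+1}a_{ij}\,p(-i\Theta_j). \tag{6}$$
Writing $[z]$ for the unit mass at $z$, define
$$\nu_j^-=(1-j^{-2})[-\vartheta_j]+\sum_{i=1}^{K+1}\frac{j^{-2}}{K+1}\,[-i\Theta_j],$$
$$\nu_j^+=(1-j^{-2})[\vartheta_j]+\sum_{i=1}^{K+1}\Big(\frac{j^{-2}}{K+1}-(1-j^{-2})a_{ij}\Big)[-i\Theta_j].$$
For large $j_0$, both are probability measures. By (6), their first $K$ moments agree.

**Step 2: two random families.** Partition $[0,1]$ into $16^j$ equal intervals, called the *cells of generation $j$*. These partitions are nested. We assign a value to every cell of each generation $j\ge j_0$, and set
$$\theta_\lambda(x)=\text{the value of the generation-}j\text{ cell containing }\lambda,\qquad 2^j\le x<2^{j+1}.$$
For $x<2^{j_0}$ we set $\theta_\lambda(x)=0$.

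Under the *stable prior*, all values are independent, with law $\nu_j^-$ in generation $j$.

Under the *unstable prior*, values are drawn generation by generation. A cell of generation $j$ uses $\nu_j^+$ if all its ancestors in generations $j_0,\dots,j-1$ have positive values. Otherwise it uses $\nu_j^-$.

We realize both priors by giving each cell its own independent uniform random variable. The value of a cell is then a function of its own variable and those of its ancestors.

For large $j_0$, all these families are $\alpha'$-weak and satisfy $|\theta|\le1/2$. Under the stable prior, $\theta_\lambda(x)\le-x^{-\alpha}$ for $x\ge2^{j_0}$, so the family is $\alpha$-stable.

Under the unstable prior, let $\bar{\mathcal L}$ be the set of parameters all of whose cells have positive values. On this set, $\theta_\lambda(x)\ge x^{-\alpha}$ for $x\ge2^{j_0}$. Every other parameter has $\theta_\lambda(x)\le-x^{-\alpha}$ for all large $x$, and so is positive recurrent. Moreover,
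$$\mathbb E\,\pi(\bar{\mathcal L})=\prod_{j\ge j_0}(1-j^{-2})=1-1/j_0 .$$
By Markov's inequality, the family is of kind (b) except with probability at most $1/(\varepsilon j_0)$.

**Step 3: comparing one step.** Let $\mathbb P^-$ and $\mathbb P^+$ be the laws of the full record, averaged over the stable and unstable priors respectively. Put $m_k=\max\{w_k,2^{j_0-1}\}$. We claim that, given a common past with $k\le m_k$, the conditional laws of step $k$ under $\mathbb P^-$ and $\mathbb P^+$ are within total variation distance $Cm_k^{-2}$.

The proposal has law $\pi$ under both measures, and the acceptance rule is the same. So only the run needs attention.

Suppose first that $w_k<2^{j_0-1}$. The run is driftless until it reaches $2^{j_0}$. By (5), this happens with probability at most $Cm_k^{-2}$, which proves the claim in this case.

Now suppose that $w=w_k\ge2^{j_0-1}$, and let $2^j\le w<2^{j+1}$. The window $W=[2^{j-1},2^{j+2})$ contains $[w/2,2w]$. On $W$ the drift takes three values $t=(t_1,t_2,t_3)$, from generations $j-1$, $j$ and $j+1$. Generations below $j_0$ contribute the value zero under both priors. Each value is bounded in absolute value by $\zeta=(w/4)^{-\alpha'}$.

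We have $\tau\zeta=o(w)$. By the Azuma–Hoeffding inequality, the run leaves $W$ with probability at most $2\exp(-c_1w^{2-\beta})\le Cw^{-2}$. At this cost we may set the drift to zero outside $W$.

Call $\gamma_k$ *fresh* if its cell of generation $j-1$ contains none of $\gamma_0,\dots,\gamma_{k-1}$. Given the past, the proposal fails to be fresh with probability at most
$$k\,16^{-(j-1)}\le Cw^{-3}.$$

The past depends on the prior only through the variables of cells that contain an earlier proposal. So if $\gamma_k$ is fresh, the variables of its three relevant cells are independent of the past and of the variables of all earlier generations.

Condition on the past, on a fresh $\gamma_k$, and on those earlier generations. The coordinates of $t$ are then drawn successively. Each nontrivial coordinate has conditional law $\nu_i^+$ or $\nu_i^-$, where $i$ is its generation. These two laws share their first $K$ moments. Integrating out $t_3$, then $t_2$, then $t_1$ shows that the mixed moments of $t$ of degree at most $K$ are deterministic and equal under the two priors.

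For large $j_0$ we have $\tau\zeta^2\le1/4$. Lemma 4.5 therefore bounds the distance between the two laws of the run by
$$2(\tau\zeta^2)^{(K+1)/2}\le Cw^{-(K+1)(\alpha'-\alpha_1)}\le Cw^{-2}.$$
This proves the claim.

**Step 4: comparing the full records.** Take $k_0$ from Lemma 4.4(b), applied with $\varepsilon/2$. It is uniform over $\alpha'$-weak families, so it does not depend on $j_0$. If $2^{j_0-1}\ge k_0$, then
$$\mathbb P^-(k\le m_k\text{ for all }k)\ge1-\varepsilon/2 .$$
Couple the two records maximally, one step at a time. By Step 3,
$$d_{\rm TV}(\mathbb P^-,\mathbb P^+)\le\frac\varepsilon2+C\sum_{k\ge0}\max\{k,2^{j_0-1}\}^{-2}\le\frac\varepsilon2+C2^{-j_0}.$$
Choose $j_0$ so that this is at most $\varepsilon$ and $1/(\varepsilon j_0)<\varepsilon/2$. Then every test $\mathcal A$ satisfies $\mathbb P^-(\mathcal A)+\mathbb P^+(\mathcal A^c)\ge1-\varepsilon$.

Discard the families under the unstable prior that are not of kind (b). The supremum of the error probability over kind (a), plus the supremum over kind (b), is then at least $1-3\varepsilon/2$. Hence some family has error probability at least $1/2-\varepsilon$. ∎

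### 4.4 Proof of Theorem 3.4

Let $\mathbb Q_n$ be the law of the full record for the driftless chain. Let $\rho$ be the first $k$ with $w_k^b<n^b/2+c_0k$. By Lemma 4.4(a), $\mathbb Q_n(\rho<\infty)\le e^{-sn^b/2}$ for large $n$.

The proposal and acceptance rules are the same under $\mathbb Q_n$ and $\mathbb P_n^\pm$, and each step contains at most two runs. We apply Lemma 4.3 with $\alpha'=\alpha$, together with the chain rule. The divergence of $\mathbb Q_n$ from $\mathbb P_n^\pm$, for the record stopped at $\rho$, is at most
$$C\,\mathbb E_{\mathbb Q_n}\sum_{k<\rho}w_k^{\beta-2\alpha}\le C\sum_{k\ge0}\big(n^b/2+c_0k\big)^{-(2\alpha-\beta)/b}\le Cn^{-2(\alpha-\alpha_2)} .$$
Here we used $2\alpha-\beta-b=2(\alpha-\alpha_2)>0$.

For any event $\mathcal A$, the event $\mathcal A\cap\{\rho=\infty\}$ is determined by the stopped record. Pinsker's inequality therefore gives
$$\mathbb P^\pm_n(\mathcal A)\ge\mathbb Q_n(\mathcal A)-e^{-sn^b/2}-Cn^{-(\alpha-\alpha_2)} .$$
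This bounds $d_{\rm TV}(\mathbb P_n^\pm,\mathbb Q_n)$. The triangle inequality gives the first assertion, after increasing $C$ to cover small $n$. For the local search, the bound is uniform in the initial parameter.

Now fix any initial state. With positive probability under both laws, all signs in the first $k$ steps are $+1$. On this event the two partial records have the same conditional law, and they end at the same deterministic level. For large $k$ this level is so high that the laws of the remaining records are within distance $1/2$. Hence the full laws are not mutually singular. ∎

## 5. An example with constant rates

The families above have level-dependent drifts. We now show that the search can also fail when the transition probabilities depend only on which queues are empty. In this example, stability is decided on the boundary of the orthant, which the search avoids.

Take $\mathcal X=\mathbb Z_+^3$ and $f(x)=x_1+x_2+x_3$. We define two chains, neither depending on $\lambda$. When all three queues are nonempty, both chains choose a queue uniformly and add or remove one customer with equal probability.

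- The chain $X^+$ uses the same rule on the boundary and suppresses removals from empty queues. It describes three critically loaded queues in parallel.
- The chain $X^-$ stops admitting customers once some queue is empty. It then removes one customer per step from a uniformly chosen nonempty queue. From the origin it jumps to $(1,1,1)$.

Both chains are irreducible. The chain $X^+$ is a folded simple random walk on $\mathbb Z^3$, so it is transient. Popov [13] classifies general Jackson networks with critically loaded nodes.

The chain $X^-$ is positive recurrent. To see this, let $H$ be the time to reach the boundary from $(1,1,1)$. If steps are taken at the points of a unit-rate Poisson process, the coordinates are independent walks until that time. The continuous hitting time thus has tail $O(t^{-3/2})$, so $\mathbb EH<\infty$. The return time to the origin is at most $2H+4$.

**Proposition 5.1.** For either search started at $(n,n,n)$, the total variation distance between the full records for $X^+$ and $X^-$ tends to zero as $n\to\infty$.

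*Proof.* Run the search for the driftless chain from $3n$. Give each simulated sign an independent uniform label in $\{1,2,3\}$, and move the labeled coordinate by that sign. Until some simulated vector has a zero coordinate, this construction generates the search for both $X^+$ and $X^-$. We show that the probability of ever meeting such a vector tends to zero.

Put $t_k=n^b+k$, and fix $0<r<b/\beta$. By Lemma 4.4(a) and (5), with probability tending to one, the following hold for all $k$:

- $w_k\ge c_1t_k^{1/b}$;
- every run in step $k$ stays within $\sqrt{\tau_k}\,t_k^r$ of $w_k$.

On this event, for large $n$, the runs in step $k$ stay above $w_k/2$. Also $w_{k+1}^b\le w_k^b+Ct_k^r$, so $w_k\le Ct_k^{(1+r)/b}$. Each vector simulated in step $k$ is therefore built from at most
$$\sum_{i\le k}\tau_i\le Ct_k^{1+\beta(1+r)/b}=Ct_k^{2/b-r'}$$
signs, where $r'=1-\beta r/b>0$.

Condition on all signs and acceptance decisions. Each coordinate of such a vector differs from one third of the total by a sum of at most that many independent centered variables, each bounded by $1$. A zero coordinate requires a deviation of at least $w_k/6$. By Hoeffding's inequality, this has probability at most $2\exp(-c_1t_k^{r'})$.

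Sum this bound over the three coordinates, the at most $2\tau_k$ vectors in step $k$, and all $k$. Since $\tau_k$ is bounded by a power of $t_k$, the sum tends to zero as $n\to\infty$. ∎

## 6. Concluding remarks

For the global search with the run lengths of [11], the drift hypothesis can be weakened from a constant to $f^{-1/2}$, and to no faster-decaying power. If the unstable set contains an open set, the limit is $f^{-3/4}$. The first limit arises because each parameter is used only once. The second arises because the Metropolis rule pushes the chain outward faster than evidence accumulates. Longer runs raise both limits, but every subquadratic power leaves a range of $\alpha<1$ uncovered.

Our tests are asymptotic, and we have not estimated the simulation budget they require. For the local search we have proved only the negative results in Theorem 3.4 and Proposition 5.1. That search reuses parameters, so its threshold for measurable unstable sets may differ. Determining it remains open.
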